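# Minimax instrumental variable regression with noisy data, above and below the spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of linear instrumental variable regression when the covariates and instruments are low rank, possibly misaligned, and observed with Gaussian noise. Meza and Singh (2025) bound the error of canonical correlation regression when the signal dominates the noise. We prove an upper bound that needs no such condition and contains no condition numbers. When the two ranks are comparable, it is sharper than theirs, and we prove a matching lower bound. The rate can jump by a power of the sample size at the Baik–Ben Arous–Péché threshold of the instruments. One estimator attains the rate on both sides of the threshold, without knowing the strength or alignment of the factors.

## 1 Introduction and related work

Economists often observe many imperfect measurements of a few latent covariates and a few latent instruments. The accuracy of instrumental variable regression then depends on the strength of the covariate factors, the strength of the instrument factors, and the alignment between them.

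Meza and Singh (2025) formalize this problem. They study canonical correlation regression, a family of two stage least squares (2SLS) estimators built from principal components. Their main theorem assumes that both signals dominate the noise in operator norm. It bounds the error by noise to signal ratios, inflated by condition numbers and weak alignment, plus a variance term. They claim optimality only when the spectra are balanced and the variance term dominates. We ask for the optimal rate without these restrictions.

Our key assumption is the one they use for their lower bound: the measurement errors are Gaussian with known variances. The factors may be arbitrarily weak or unbalanced, and the covariates may be strongly endogenous.

Our first contribution is a nonasymptotic upper bound for a new estimator (Theorem 1). In the regime of Meza and Singh, it shows that instrument noise has no effect on the rate. The gain can be large: in one strong factor design their bound is of order one, while ours is of order $1/n$. The bound also covers factors too weak for principal component analysis. Separately, we sharpen their bound for arbitrary noise (Proposition 1).

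Our second contribution is a matching lower bound (Theorem 2), which reveals a discontinuity. With $n$ observations and $q$ instruments, the rate changes form when the smallest squared singular value of the instrument signal crosses $\sqrt{nq}$. An arbitrarily small fixed percentage change in that value can move the minimax risk from order $n^{-1/2}$ to order one.

We build on work on factor instruments (Bai and Ng, 2010) and principal component regression (Agarwal, Shah and Shen, 2025), where the factors can be recovered. For a single matrix, Cai and Zhang (2018) give the optimal rate for singular subspaces. Their rate is one ingredient of ours, and we show when instruments improve on it. Dang, Patil and Rinaldo (2026) obtain minimax prediction rates under measurement error, without endogeneity.

We also build on work on many weak instruments, where consistency depends on the concentration parameter divided by $\sqrt q$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). We show that this ratio still governs the problem below the threshold, despite the factor structure, and drops out above it. Our estimator borrows split sample first stages (Angrist and Krueger, 1995), Gaussian data fission (Leiner et al., 2021; Neufeld et al., 2023), and a $k$-class adjustment in the spirit of Fuller (1977).

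Finally, the threshold itself is classical (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). Two recent papers on pairs of noisy matrices are close to ours. Song, Yang and Ma (2026) find minimax rates for a shared subspace, without condition numbers, when each signal is strong enough to be estimated separately. Du, Hu and Lepsveridze (2026) give spectral methods that reach the sharp detection and weak recovery thresholds in correlated rank one models with proportional dimensions. Neither paper has an outcome equation or confounding.

Section 2 states the model and Section 3 the estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 lists what remains open. Proofs are in the appendix.

## 2 Noisy covariates and instruments of any strength

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j(A)$ for the $j$th singular value, and $A^\dagger$ for the pseudoinverse. The projection onto a subspace, or onto the column space of a matrix, is $P_A$, and $P_A^\perp=I-P_A$.

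Fix any $\eta\in(0,1)$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\eta$.

### 2.1 Instrumental variable model

We observe $(Y,Z_X,Z_W)$, where
$$
Y=X\beta+\varepsilon\in\mathbb R^n,\qquad Z_X=X+H_X\in\mathbb R^{n\times p},\qquad Z_W=W+H_W\in\mathbb R^{n\times q}.
$$

**Assumption 1 (Parameter class).** The vector $\beta$ lies in the row space of $X$, and $\|\beta\|\le B$.

**Assumption 2 (Structural disturbance).** We have $\mathbb E(\varepsilon\mid W)=0$ and $\mathbb E(\varepsilon\varepsilon^\top\mid W)\preceq\bar\sigma^2I$.

The joint law of $(X,W,\varepsilon)$ is otherwise unrestricted. The variance calculation of Meza and Singh uses the same matrix inequality conditionally on $(X,W,H_X,H_W)$, which forces $\|\mathbb E(\varepsilon\mid X)\|\le\bar\sigma$. Assumption 2 allows this norm to be of order $\bar\sigma\sqrt n$, as it is when every observation is confounded.

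**Assumption 3 (Gaussian noise).** The entries of $H_X$ and $H_W$ are independent $N(0,1)$ variables, independent of $(X,W,\varepsilon)$.

When the variances are known, setting them to one is a choice of units. The upper bound also covers correlated and heteroscedastic Gaussian noise with known joint covariance $\Sigma\preceq I$, since one can first add independent $N(0,I-\Sigma)$ noise.

### 2.2 Main assumption: Few factors, possibly weak

**Assumption 4 (Low effective dimension).** The ranks satisfy $1\le k\le\ell$, $2k\le p$, and $C_0\ell\le\min(n,q)$, for a sufficiently large $C_0=C_0(\eta)$.

Write the thin singular value decompositions as $X=U_*\Sigma_*V_*^\top$ and $W=\widetilde U_*\widetilde\Sigma_*\widetilde V_*^\top$. For strengths $s,\lambda>0$ and alignment $\rho\in(0,1]$, define the event
$$
\mathcal E=\{\operatorname{rank}X=k,\ \operatorname{rank}W=\ell,\ \sigma_k(X)\ge s,\ \sigma_\ell(W)\ge\lambda,\ \sigma_k(\widetilde U_*^\top U_*)\ge\rho\}.
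$$
There is no upper bound on the singular values, and $s$ and $\lambda$ need not exceed the noise level. The worst case risk is
$$
\operatorname{Risk}(\widehat\beta)=\sup\ \mathbb E\big[\|\widehat\beta-\beta\|^2\,1_{\mathcal E}\big],
$$
where the supremum is over all $\beta$ and all laws satisfying Assumptions 1–3. The indicator restricts attention to realized signals with the stated strength and alignment. The laws in our lower bound have $\mathbb P(\mathcal E)\ge0.99$.

## 3 Two stage least squares with split noise

### 3.1 Independent copies

Let $Z=M+H$ with $H$ standard Gaussian, and take positive weights $w_j$ that sum to one. Draw independent standard Gaussian matrices $N_j$ and set
$$
Z_j=Z+w_j^{-1/2}N_j-\sum_iw_i^{1/2}N_i .
$$
A covariance calculation shows that the matrices $Z_j-M$ are independent, with independent $N(0,1/w_j)$ entries.

In this way, split $Z_X$ into noisy copies $X_1,\dots,X_4$ with equal weights. Split $Z_W$ into $W_0,\dots,W_4$, with $w_0=1/(1+\eta/2)$ and the other four weights equal.

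### 3.2 The estimator

**Definition 1 (Split noise 2SLS).**

1. *Principal components.* Let $\widehat U$ contain the top $\ell$ left singular vectors of $W_0$, and put $\Pi=I-\widehat U\widehat U^\top$. For a matrix $A$ with $n$ rows, define
$$\mathcal I_{ij}(A)=\operatorname{col}(\widehat U)+\operatorname{col}(W_iW_j^\top\Pi A).$$
2. *Loadings.* Let $\mathcal S=\operatorname{col}(X_1)+\mathcal I_{12}(X_1)$. Let $\widehat V$ contain the top $k$ right singular vectors of $P_{\mathcal S}X_2$.
3. *Instruments.* Let $\mathcal I=\mathcal I_{34}(X_3\widehat V)$.
4. *Second stage.* Let $\widetilde\beta$ minimize
$$\|P_{\mathcal I}(Y-X_4b)\|^2+\frac\ell n\|Y-X_4b\|^2$$
over $b\in\operatorname{col}(\widehat V)$. Let $\widehat\beta$ be its projection onto the ball of radius $B$.

The space $\mathcal I$ contains the principal components and $k$ further instruments, fitted to the part of the covariates that those components miss. The latter remain useful below the spectral threshold. Step 2 lets the instruments help in learning the covariate loadings. The term with weight $\ell/n$ protects against a failed first stage.

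The estimator does not use $s$, $\lambda$, $\rho$ or $\bar\sigma$. Averaging it over the auxiliary noise removes the randomization and cannot increase the risk, by Jensen's inequality.

## 4 Upper bound on estimation error

### 4.1 Key quantities

Covariate noise attenuates the squared alignment to
$$
\alpha^2=\rho^2\,\frac{s^2}{n+s^2}.
$$
Three measures of information determine the rate:
$$
J_X=\frac{s^4}{n+s^2},\qquad J_+=\alpha^2\min(n,\lambda^2),\qquad J_-=\min\Big(J_+,\ \frac{\alpha^4\lambda^4}{q}\Big).
$$
Here $J_X$ is the information in $Z_X$ about its own loadings. The quantity $J_+$ is the first stage information that would be available if the instrument loadings were known. The quantity $J_-$ also accounts for searching among $q$ weak instruments.

For a dimension $d$ and an information level $J$, define
$$
\mathcal R(d,J)=\min\left\{B^2,\ \ (\bar\sigma^2+B^2)\,\frac{n}{n+s^2}\cdot\frac{d}{d+J}\ +\ \frac{B^2p}{J_X+J}\right\}.
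$$
The first summand is the cost of estimating $\beta$ within the row space of $X$. The second is the cost of finding that row space.

### 4.2 First main result

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, for all $s,\lambda,B,\bar\sigma>0$ and $\rho\in(0,1]$, split noise 2SLS satisfies*
$$
\operatorname{Risk}(\widehat\beta)\lesssim\mathcal R(\ell,J_-).
$$
*If $\lambda^2\ge(1+\eta)\sqrt{nq}$, then*
$$
\operatorname{Risk}(\widehat\beta)\lesssim\mathcal R(\ell,J_+).
$$

The proof gives the same bounds conditionally on any realization of $(X,W,\varepsilon)$ in $\mathcal E$, with $\bar\sigma^2$ replaced by $\|P_W\varepsilon\|^2/\ell+\|\varepsilon\|^2/n$.

### 4.3 Comparison with canonical correlation regression

Let $\widehat X=U_k\Sigma_kV_k^\top$ be the rank $k$ truncation of $Z_X$, and let $\widetilde U_\ell$ contain the top $\ell$ left singular vectors of $Z_W$. The member of Meza and Singh's family that mimics oracle 2SLS is PCA-2SLS. It equals $\check P^\dagger Y$ with $\check P=\widetilde U_\ell\widetilde U_\ell^\top\widehat X$. Put
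$$
\widehat\rho=\sigma_k(\widetilde U_\ell^\top U_k),\qquad \mathtt{NSR}_X=\frac{\|H_X\|^2}{\sigma_k(X)^2},\qquad \mathtt{NSR}_W=\frac{\|H_W\|^2}{\sigma_\ell(W)^2}.
$$
Their Theorem 1 assumes that both ratios are bounded. With the dependence on $B$ restored, its bound for PCA-2SLS is at least of order
$$
\frac{B^2\kappa(X)^2(\mathtt{NSR}_X+\mathtt{NSR}_W)}{\widehat\rho^{\,2}}+\frac{\bar\sigma^2k}{\widehat\rho^{\,2}\sigma_k(X)^2},\tag{1}
$$
where $\kappa(X)$ is the condition number. With Gaussian noise, the two ratios are of order $(n+p)/\sigma_k(X)^2$ and $(n+q)/\sigma_\ell(W)^2$.

If $s^2\ge n$ and $\lambda^2\ge n+q$, then $J_X\asymp s^2$, $J_+\asymp n\rho^2$, and $\lambda^2\ge2\sqrt{nq}$. Theorem 1 therefore gives the following.

**Corollary 1 (Concentrated signal).** *If $s^2\ge n$ and $\lambda^2\ge n+q$, then*
$$
\operatorname{Risk}(\widehat\beta)\lesssim\frac{(\bar\sigma^2+B^2)\min(n,\ell/\rho^2)+B^2p}{s^2}.
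$$

To compare, read $\widehat\rho$ as $\rho$ and take $\ell\asymp k$. The condition number and the instrument noise have disappeared. The covariate noise term has fallen from $B^2(n+p)/(\rho^2s^2)$ to at most $B^2(k/\rho^2+p)/s^2$.

For example, take fixed ranks, $B=\bar\sigma=1$, $p=q=\sqrt n$, strong factors $s^2=\lambda^2=n^{3/2}$, and $\rho=n^{-1/4}$. Then (1) is at least of order one, while Corollary 1 gives $1/n$.

Part of the gain needs no distributional assumption on the noise.

**Proposition 1 (Arbitrary noise).** *Condition on $(X,W,H_X,H_W)$. Suppose that Assumption 1 holds, $\operatorname{rank}X=k$, $\widehat\rho>0$, and $\mathbb E(\varepsilon\varepsilon^\top\mid X,W,H_X,H_W)\preceq\bar\sigma^2I$. Then PCA-2SLS, projected onto the ball of radius $B$, has conditional mean square error at most a universal constant times*
$$
\frac{B^2\,\mathtt{NSR}_X}{\widehat\rho^{\,2}}+\frac{\bar\sigma^2k}{\widehat\rho^{\,2}\sigma_k(X)^2}.
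$$

## 5 Lower bound on estimation error

### 5.1 Second main result

**Theorem 2 (Minimax lower bound).** *Suppose that Assumption 4 holds, $\rho\le1-\eta$, and $B\le\bar\sigma$. Then, with the infimum over all estimators including randomized ones,*
$$
\inf_{\widehat\beta}\operatorname{Risk}(\widehat\beta)\gtrsim\mathcal R(k,J_+).
$$
*If $\lambda^2\le(1-\eta)\sqrt{nq}$, then*
$$
\inf_{\widehat\beta}\operatorname{Risk}(\widehat\beta)\gtrsim\mathcal R(k,J_-).
$$

The hard instances are ordinary factor models. Given the loadings, the observations are independent and Gaussian, and $\varepsilon$ is independent of $W$.

Since $\mathcal R(\ell,J)\le(\ell/k)\mathcal R(k,J)$, the two theorems combine as follows.

**Corollary 2 (Minimax rate).** *Suppose that Assumption 4 holds, $\rho\le1-\eta$, and $B\le\bar\sigma$. Up to factors depending only on $\eta$ and $\ell/k$, the minimax risk is $\mathcal R(k,J)$, where*
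$$
J=\begin{cases}J_+&\text{if }\lambda^2\ge(1+\eta)\sqrt{nq},\\ J_-&\text{if }\lambda^2\le(1-\eta)\sqrt{nq}.\end{cases}
$$
*Split noise 2SLS attains this rate in both cases.*

**Remark 1 (Larger radius).** If $B>\bar\sigma$, apply Theorem 2 with radius $\bar\sigma$. Corollary 2 then holds with factors that also depend on $B/\bar\sigma$.

**Remark 2 (The earlier lower bound).** As printed, Theorem 3 of Meza and Singh grows with $\sigma_\ell(W)$ and can exceed $B^2$. Its proof uses the singular values of $W^\top X$ where the statement has canonical correlations. Read in that way, its simplified form is of order $\bar\sigma^2k/(\rho^2s^2)$ for balanced spectra, which is the variance with clean data. Theorem 2 adds the costs of measurement error, and its proof does not use their result.

### 5.2 Weak alignment and weak factors

Fix the ranks, $B$ and $\bar\sigma$. In either case of Corollary 2, the minimax risk tends to zero if and only if
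$$
(1+s^2/n)(1+J)\to\infty\qquad\text{and}\qquad (J_X+J)/p\to\infty .
$$
This answers, for Gaussian noise, Meza and Singh's question of when the coefficient can be learned. Two consequences stand out.

*The rate jumps at the threshold.* Take $p$ fixed, $q=n$, $s^2=n$, and $\lambda^2=\gamma n$ for a fixed $\gamma>0$. The minimax risk has the following order.

| Alignment | $\gamma<1$ | $\gamma>1$ |
|---|---|---|
| any $\rho\le1/2$ | $1/(1+n\rho^4)$ | $1/(1+n\rho^2)$ |
| $\rho=1/2$ | $n^{-1}$ | $n^{-1}$ |
| $\rho=n^{-1/8}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $\rho=n^{-1/4}$ | $1$ | $n^{-1/2}$ |

Thus well aligned instruments can give the parametric rate even below the threshold. For poorly aligned instruments, the threshold can decide whether consistent estimation is possible.

*Instruments can recover weak covariates.* Take $p=\sqrt n$, $s^2=n^{2/3}$, $\rho=1/2$, and $\lambda^2\ge n+q$. The covariates lie far below their own spectral threshold $\sqrt{np}$, and $\mathtt{NSR}_X$ diverges. Yet $J_+\asymp n^{2/3}$, so the minimax risk is of order $n^{-1/6}$.

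## 6 Discussion

For comparable ranks, we have found the minimax rate of noisy low rank instrumental variable regression as a function of factor strength and alignment. Principal components supply enough instruments above the spectral threshold. Below it, fitted instruments attain the rate, and the usual cost of many weak instruments is unavoidable.

The sharp results require Gaussian noise with known variances, and the estimator takes the ranks as inputs. We do not determine the exact rate when $\ell/k$ or $B/\bar\sigma$ diverges, when $\rho\to1$, or when $\lambda^2/\sqrt{nq}\to1$. Theorem 1 still gives an upper bound in each of these cases.

## Appendix A. Proofs

### A.1 Additional notation

Until the end of the proof of Theorem 1, we condition on a realization of $(X,W,\varepsilon)$ in $\mathcal E$. The nine noisy copies are then independent, with noise variances at most $C$. The letter $J$ denotes $J_-$, or $J_+$ when $\lambda^2\ge(1+\eta)\sqrt{nq}$. Note that $J_-\le J_+\le n$.

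Write $\xi\prec a$ if $(\mathbb E|\xi|^m)^{1/m}\le C_{m,\eta}\,a$ for every $m\ge1$. By the Minkowski and Hölder inequalities, such bounds can be added and multiplied. Markov's inequality gives
$$
\delta\le1\ \text{ and }\ \xi\prec\delta^{1/4}\quad\Longrightarrow\quad 1\{|\xi|>c\}\prec\delta .\tag{2}
$$
An event of probability at most $Ce^{-cu}$, with $u\ge1$, has indicator $\prec1/u$.

Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. For $t\ge0$, each of the inequalities
$$
\sigma_1(G)\le\sqrt a+\sqrt b+t,\qquad \sigma_b(G)\ge\sqrt a-\sqrt b-t\tag{3}
$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence, if a Gaussian noise matrix $G$ is independent of a pair of subspaces $\mathcal A,\mathcal B$ of dimensions at most $a,b$, then
$$
\|P_{\mathcal A}GP_{\mathcal B}\|\prec\sqrt{a+b}.\tag{4}
$$

We also use a standard perturbation bound. Let $A$ have rank $k$ and row space $\operatorname{col}(V_*)$, and let $V$ contain the top $k$ right singular vectors of $A+N$. Since $\|AP_V^\perp\|\le\sigma_{k+1}(A+N)+\|N\|\le2\|N\|$,
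$$
\|P_{V_*}^\perp V\|=\|P_V^\perp V_*\|\le2\|N\|/\sigma_k(A).\tag{5}
$$

Finally, put $\widehat P=\widehat U\widehat U^\top$ and $\omega^2=1+n/s^2$. Then $\alpha^2=\rho^2/\omega^2$ and $J_X=s^2/\omega^2$. Define the relevance of a subspace $\mathcal A$ by
$$
\Lambda(\mathcal A)=\frac n{\omega^2}\ \min_{x\in\operatorname{col}(X),\,\|x\|=1}\|P_{\mathcal A}x\|^2 .
$$

### A.2 Principal components of the instruments

The first lemma is a finite sample form of the known outlier phenomenon. We prove it because we need uniformity in the aspect ratio and the condition number. The method is block bidiagonalization, related to the band reduction of Bloemendal and Virág (2016).

**Lemma A.1 (Outliers).** *Let $M\in\mathbb R^{n\times q}$ have rank $\ell$ and $\sigma_\ell(M)\ge\mu$. Suppose $r:=\sqrt{nq}/\mu^2\le r_0<1$, where $r_0$ depends only on $\eta$. For standard Gaussian $G$, with probability at least $1-Ce^{-c\min(n,q)}$,*
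$$
\sigma_\ell(M+G)^2\ge\|G\|^2+c\mu^2 .
$$

*Proof.* By transposition, assume $q\le n$. Then $q\le\mu^2$.

**1. A scalar problem.** Let $D$ be the bidiagonal matrix indexed by $\mathbb Z$ with
$$
(D_{j,j-1},D_{jj})=\begin{cases}(\sqrt n,\sqrt q)&j\ge1,\\(\sqrt q,\mu)&j=0,\\(\sqrt q,\sqrt n)&j\le-1.\end{cases}
$$
The matrix $N=D^\top D-(n+q)I$ is tridiagonal. Its diagonal vanishes except for $N_{00}=\mu^2-q$. Its off-diagonal entries equal $\sqrt{nq}$, except for $N_{0,-1}=N_{-1,0}=\mu\sqrt q$. Thus $\|N\|\le3\mu^2$.

Set $b_j=r^j$ for $j\ge0$ and $b_{-j}=(\sqrt q/\mu)r^{j-1}$ for $j\ge1$. Direct substitution gives $Nb=\mu^2(1+r^2)b$, so
$$
\|Db\|^2/\|b\|^2=(\sqrt n+\sqrt q)^2+\mu^2(1-r)^2 .
$$
We have $b_0=1$ and $b_j\le r_0^{|j|-1}$. Truncating $b$ to $|j|<L$ therefore changes the Rayleigh quotient of $N$ by at most $C\mu^2r_0^{L}$. For a large enough $L=L(\eta)$, we obtain nonnegative unit vectors $a,b$, supported on $[-L,L]$, such that $z=a^\top Db$ satisfies
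$$
z^2\ge(\sqrt n+\sqrt q)^2+c\mu^2.\tag{6}
$$

**2. Orthogonal frames.** Write $M=U_0\Sigma_MV_0^\top$. Construct frames with $\ell$ orthonormal columns, in the order
$$
V_0\to U_1\to V_1\to\dots\to V_L,\qquad\text{then}\qquad U_0\to V_{-1}\to U_{-1}\to\dots\to U_{-L}.
$$
At a step $V_j\to U_i$, reveal the projection $A$ of $GV_j$ onto the orthogonal complement of all existing left frames, and set $U_i=A(A^\top A)^{-1/2}$. Steps $U_i\to V_j$ are defined in the same way using $G^\top$.

Each step reveals a component of $G$ orthogonal to all components revealed earlier. Conditionally on the past, $A$ is thus a standard Gaussian matrix with $\ell$ columns. It lives in a space of dimension within $(2L+1)\ell$ of $n$, or of $q$ for the second kind of step. For consecutive frames, $U_i^\top GV_j=(A^\top A)^{1/2}$, which (3) compares with $D_{ij}I$.

Consider any other pair $(U_i,V_j)$. If one frame was created after the step leaving the other, then $U_i^\top GV_j=0$. Otherwise this block is orthogonal to everything revealed, so it is an $\ell\times\ell$ standard Gaussian matrix. By (3), with probability at least $1-Ce^{-t^2/2}$,
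$$
\big\|U_i^\top GV_j-D_{ij}1\{(i,j)\ne(0,0)\}\,I\big\|\le C\sqrt\ell+t\qquad\text{for all }|i|,|j|\le L .
$$

**3. Conclusion.** The matrices $\bar U=\sum a_iU_i$ and $\bar V=\sum b_jV_j$ have orthonormal columns. On the event above, $\bar U^\top(M+G)\bar V$ is within $C(\sqrt\ell+t)$ of
$$
zI+a_0b_0(\Sigma_M-\mu I)\succeq zI .
$$
Hence $\sigma_\ell(M+G)\ge z-C(\sqrt\ell+t)$.

Put $g=\mu^2/\sqrt{\mu^2+n}$, so that $g^2\ge q/2$. By (6), $z\ge\sqrt n+\sqrt q+cg$ and $z\gtrsim\sqrt{\mu^2+n}$. Take $t$ to be a small multiple of $\sqrt q$, use $q\ge C_0\ell$, and bound $\|G\|$ by (3). This gives $\sigma_\ell(M+G)-\|G\|\gtrsim g$ and $\sigma_\ell(M+G)\gtrsim\sqrt{\mu^2+n}$. Multiplying the two bounds proves the claim. ∎

**Lemma A.2 (Principal components).**

*(a) For every $\lambda$, $\|\Pi W\|^2\prec n+\sqrt{nq}$.*

*(b) If $\lambda^2\ge(1+\eta)\sqrt{nq}$, then $\sigma_\ell(\widehat U^\top\widetilde U_*)^2\gtrsim\min(1,\lambda^2/n)$ with probability at least $1-Ce^{-c\min(n,q)}$.*

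*Proof.* Write $Z=\sqrt{w_0}W_0=\sqrt{w_0}W+G$ with $G$ standard Gaussian. Let $b_+=\|G\|^2$, and let $b_-$ be the smallest eigenvalue of the $n\times n$ matrix $GP_{\widetilde V_*}^\perp G^\top$. By (3), with probability at least $1-2e^{-t^2/2}$,
$$
0\le b_+-b_-\lesssim(\sqrt n+t)(\sqrt n+\sqrt q+t).\tag{7}
$$
For $q\le4n$ this uses only $b_-\ge0$. For $q>4n$ it uses $\sqrt{b_-}\ge\sqrt{q-\ell}-\sqrt n-t$. Moreover,
$$
ZZ^\top\succeq Z\widetilde V_*\widetilde V_*^\top Z^\top+b_-I.\tag{8}
$$

(a) Since $\|\Pi Z\|^2=\sigma_{\ell+1}(Z)^2\le b_+$, (8) gives $\|\Pi Z\widetilde V_*\|^2\le b_+-b_-$. Thus $\sqrt{w_0}\|\Pi W\|\le\sqrt{b_+-b_-}+\|G\widetilde V_*\|$. Now apply (4) and (7).

(b) By (8), $ZZ^\top-b_-I\succeq(\sigma_\ell(Z)^2-b_-)\widehat P$. Every unit vector $u\perp\operatorname{col}(W)$ has $u^\top ZZ^\top u\le b_+$. Therefore
$$
\sigma_\ell(\widehat U^\top\widetilde U_*)^2=1-\|P_W^\perp\widehat U\|^2\ge\frac{\sigma_\ell(Z)^2-b_+}{(\sigma_\ell(Z)^2-b_+)+(b_+-b_-)} .
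$$
Apply Lemma A.1 with $\mu^2=w_0\lambda^2$ and $r_0=(1+\eta/2)/(1+\eta)$, and apply (7) with $t=\sqrt n$. The ratio is $\gtrsim\lambda^2/(\lambda^2+n)$. ∎

### A.3 Validity of the constructed instruments

**Lemma A.3 (Validity).** *We have*
$$
\|\widehat U^\top P_W^\perp U_*\|^2\prec\frac\ell n,\qquad \|P_{\mathcal I}\varepsilon\|^2\prec\|P_W\varepsilon\|^2+\frac\ell n\|\varepsilon\|^2 .
$$

*Proof.* Choose a $q\times k$ orthonormal frame $\Gamma$, as a function of $W_4^\top\Pi X_3\widehat V$, whose span contains the columns of that matrix. The noise $W_3-W$ is independent of $(\Gamma,W_0)$. Hence $G=(W_3-W)\Gamma$ has independent Gaussian entries and is independent of $W_0$. Let
$$
\mathcal N=\operatorname{col}(P_W^\perp\widehat U)+\operatorname{col}(P_W^\perp G).
$$
Then $\mathcal I\subseteq\operatorname{col}(W)\oplus\mathcal N$ and $\dim\mathcal N\le2\ell$.

The law of $(W_0,G)$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $\operatorname{col}(W)$ pointwise. So, given its dimension $d$, $\mathcal N$ is uniform among the $d$-dimensional subspaces of $\operatorname{col}(W)^\perp$. It can be represented as the column space of a standard Gaussian matrix $G'$ with $d$ columns in $\operatorname{col}(W)^\perp$.

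For any fixed subspace $\mathcal A$ of dimension at most $\ell$,
$$
\|P_{\mathcal A}P_{\mathcal N}\|\le\min\{1,\|P_{\mathcal A}G'\|/\sigma_d(G')\}\prec\sqrt{\ell/n}.
$$
Here we used (4) and the fact that $\sigma_d(G')\ge\sqrt n/2$ outside an event of probability $e^{-cn}$. Taking $\mathcal A=\operatorname{col}(U_*)$ and $\mathcal A=\operatorname{span}(\varepsilon)$ proves the two claims. ∎

### A.4 Relevance of the constructed instruments

**Lemma A.4 (Relevance).** *Let $V$ be a $p\times k$ orthonormal frame with $\sigma_k(V_*^\top V)\ge1/2$. Suppose that $(V,W_0)$ is independent of three distinct copies $(X_m,W_i,W_j)$. Then $\Lambda=\Lambda(\mathcal I_{ij}(X_mV))$ satisfies*
$$
(\ell+\Lambda)^{-1}\prec(\ell+J)^{-1}.
$$

*Proof.* The claim is trivial if $J<\ell$. Steps 1–3 prove it for $J=J_-$ and every $\lambda$. In those steps put $\delta=\ell/J_-\le1$.

**1. A test vector.** Write $X_mV=F+E$ with $F=XV$. Then $\operatorname{col}(F)=\operatorname{col}(X)$ and $\sigma_k(F)\ge s/2$. Write $W_i=W+G_i$ and $W_j=W+G_j$. Given $(V,W_0)$, the matrices $E,G_i,G_j$ are independent Gaussian noise. Define
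$$
K=\Pi W_iW_j^\top\Pi+\lambda^2\widehat P,\qquad \bar K=\Pi WW^\top\Pi+\lambda^2\widehat P .
$$
For a unit vector $x\in\operatorname{col}(X)$, set
$$
e=EF^\dagger x,\qquad y=x+e,\qquad Q=x^\top\bar Kx .
$$
Then $y\in\operatorname{col}(X_mV)$, so $Ky\in\mathcal I_{ij}(X_mV)$. Also $\rho\le\|P_Wx\|\le\|W^\top\Pi x\|/\lambda+\|\widehat Px\|$, which gives
$$
Q\ge\lambda^2\rho^2/2 .
$$
The three inequalities $J_-\le\rho^2s^2$, $J_-\le\alpha^2\lambda^2$ and $J_-\le\alpha^4\lambda^4/q$ now yield, in turn,
$$
\ell\lambda^2/s^2\le2\delta Q,\qquad \ell\omega^2\le2\delta Q,\qquad \sqrt{\ell q}\,\omega^2\le2\sqrt\delta\,Q.\tag{9}
$$

In the next two steps, every $\prec$ bound is uniform in $x$: the supremum over $x$ of the left side divided by the right side is $\prec1$. This follows from (4), because each vector to which a noise matrix is applied ranges over a subspace of dimension at most $k$ that is independent of that matrix.

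**2. Its inner product with $x$.** By Lemma A.2(a), $\|\bar K\|\prec\kappa:=\lambda^2+n+\sqrt{nq}$. Using (9), $n/s^2\le\omega^2$ and $\ell\le n$, we get $\ell\kappa/s^2\lesssim\sqrt\delta\,Q$. The matrix $\bar K$ has rank at most $2\ell$ and is independent of $E$, so
$$
\|\bar K^{1/2}e\|^2\prec\ell\kappa/s^2\lesssim\sqrt\delta\,Q,\qquad \|\bar K^{1/2}y\|\prec\sqrt Q,\qquad \|y\|\prec\omega .
$$
Let $h=W_j^\top\Pi y$. Then $\|h\|\le\|\bar K^{1/2}y\|+\|G_j^\top\Pi y\|\prec\sqrt Q+\sqrt q\,\omega$, and
$$
Ky=\bar Ky+\Pi WG_j^\top\Pi y+\Pi G_ih.\tag{10}
$$
Take the inner product with $x$. Since $\|W^\top\Pi x\|\le\sqrt Q$ and $\omega\ge1$, (4) and (9) give
$$
|x^\top Ky-Q|\prec\delta^{1/4}Q+\sqrt{\ell Q}\,\omega+\sqrt\ell\,(\sqrt Q+\sqrt q\,\omega)\lesssim\delta^{1/4}Q .
$$
By (2), the event $\mathcal G=\{x^\top Ky\ge Q/2\text{ for all }x\}$ satisfies $1_{\mathcal G^c}\prec\delta$.

**3. Its length.** Bounding the three terms of (10),
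$$
\|Ky\|^2\prec\kappa Q+(n+\sqrt{nq})\ell\omega^2+n(Q+q\omega^2)\lesssim(\lambda^2+n)Q+Q^2+nq\omega^2 .
$$
The last step uses $\ell\le\min(n,q)$ and $\sqrt{nq}\,Q\le Q^2+nq$. Hence
$$
\frac{\|Ky\|^2}{Q^2}\prec\frac{\lambda^2+n}{\lambda^2\rho^2}+\frac{nq\omega^2}{\lambda^4\rho^4}\asymp\frac n{\omega^2J_-}.
$$
On $\mathcal G$, the projection of $x$ onto $\mathcal I_{ij}(X_mV)$ has length at least $Q/(2\|Ky\|)$. Thus $1_{\mathcal G}/\Lambda\prec1/J_-$. Together with $1_{\mathcal G^c}/\ell\prec1/J_-$, this proves the claim for $J_-$.

**4. Above the threshold.** Suppose $\lambda^2\ge(1+\eta)\sqrt{nq}$ and $J_+\ge\ell$. On the event $\mathcal H$ of Lemma A.2(b), every unit $x\in\operatorname{col}(X)$ satisfies
$$
\|\widehat U^\top x\|\ge c\rho\min(1,\lambda/\sqrt n)-\|\widehat U^\top P_W^\perp U_*\| .
$$
The first term equals $c\,\omega\sqrt{J_+/n}$. By Lemma A.3 and (2), the second exceeds half of the first only on an event with indicator $\prec\ell/J_+$. On the rest of $\mathcal H$ we have $\Lambda\gtrsim J_+$. So $1_{\mathcal H}/(\ell+\Lambda)\prec1/J_+$.

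On the complement, Lemma A.2(b) and the result for $J_-$ give
$$
\frac{1_{\mathcal H^c}}{\ell+\Lambda}\prec\frac1{\min(n,q)\,(\ell+J_-)}\le\frac1{J_+}.
$$
The last inequality holds because $n\ge J_+$ and $qJ_-\ge\min(qJ_+,J_+^2)\ge J_+$. ∎

### A.5 Loadings and coefficient

**Lemma A.5 (Loadings).** *The quantity $\Theta=\|P_{V_*}^\perp\widehat V\|$ satisfies*
$$
\Theta^2\prec\frac{p+\ell}{\ell+J_X+J}.
$$

*Proof.* Let $S=\sigma_k(P_{\mathcal S}X)^2$ and $N=P_{\mathcal S}(X_2-X)$. The space $\mathcal S$ is independent of $X_2$ and has dimension at most $2p+\ell$, so $\|N\|^2\prec p+\ell$. By (5),
$$
\Theta^2\le\min\{1,4\|N\|^2/S\}\le\frac{\ell+4\|N\|^2}{\ell+S}.
$$
It remains to bound $(\ell+S)^{-1}$ in two ways.

First, $\mathcal S$ contains $\mathcal I_{12}(X_1V_*)$, and $s^2\ge n/\omega^2$. So $S\ge\Lambda(\mathcal I_{12}(X_1V_*))$, and Lemma A.4 gives $(\ell+S)^{-1}\prec(\ell+J)^{-1}$.

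Second, we claim that $(\ell+S)^{-1}\prec(\ell+J_X)^{-1}$. We may assume $J_X\ge\ell$. Define $y=x+e\in\operatorname{col}(X_1V_*)\subseteq\mathcal S$ as in the previous proof. Uniformly in $x$,
$$
|x^\top e|\prec\sqrt\ell/s\le\sqrt{\ell/J_X},\qquad\|y\|\prec\omega .
$$
By (2), outside an event with indicator $\prec\ell/J_X$, we have $x^\top y\ge1/2$ for all $x$. In that case $1/S\le4\sup_x\|y\|^2/s^2\prec1/J_X$. The claim follows. ∎

*Proof of Theorem 1.* Put $\nu=1+s^2/n$ and $\tau^2=B^2+\|P_W\varepsilon\|^2/\ell+\|\varepsilon\|^2/n$.

**1. An exact representative.** On the event $\mathcal A=\{\Theta\le1/2\}$, define $b_*=\widehat V(V_*^\top\widehat V)^{-1}V_*^\top\beta$. Then $P_{V_*}b_*=\beta$, so
$$
Xb_*=X\beta,\qquad\|b_*\|\le2B,\qquad\|b_*-\beta\|\le2B\Theta .
$$
Because $Xb_*=X\beta$ exactly, the largest singular value of $X$ does not enter the bound.

Let $\Omega=P_{\mathcal I}+(\ell/n)I$ and $u=Y-X_4b_*=\varepsilon-(X_4-X)b_*$. The normal equations give
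$$
\|\widetilde\beta-b_*\|^2\le u^\top\Omega u/\Xi,\qquad \Xi=\sigma_k(\Omega^{1/2}X_4\widehat V)^2 .
$$
The copy $X_4$ is independent of $(\mathcal I,\widehat V)$, and $\dim\mathcal I\le2\ell$. Lemma A.3 and (4) therefore give $1_{\mathcal A}\,u^\top\Omega u\prec\ell\tau^2$.

**2. The denominator.** On $\mathcal A$, we have $X_4\widehat V=F+2G$, where $\sigma_k(F)\ge s/2$ and $G$ is an independent $n\times k$ standard Gaussian matrix. If $s\ge24\sqrt n$, use $\sigma_k(F+2G)\ge s/2-2\|G\|$. Otherwise use $\sigma_k(F+2G)\ge2\sigma_k(P_F^\perp G)$. In either case, by (3), the event $\mathcal B=\{\sigma_k(X_4\widehat V)^2\ge cn\nu\}$ satisfies
$$
\mathbb P(\mathcal A\setminus\mathcal B)\le e^{-cn\nu}.
$$

On $\mathcal A\cap\mathcal B$, we have both $\Xi\ge c\ell\nu$ and
$$
\sqrt\Xi\ge\tfrac12\sqrt{\nu\Lambda(\mathcal I)}-2\|P_{\mathcal I}G\| .
$$
It follows that, on this event,
$$
\nu(\ell+\Lambda(\mathcal I))/\Xi\lesssim1+\|P_{\mathcal I}G\|^2/\ell\prec1 .
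$$
Apply Lemma A.4 to the copies $(X_3,W_3,W_4)$, with $V=\widehat V$ on $\mathcal A$ and $V=V_*$ otherwise. We obtain
$$
1_{\mathcal A\cap\mathcal B}\,\|\widetilde\beta-b_*\|^2\prec\frac{\tau^2\ell}{\nu(\ell+J)} .
$$

**3. Collecting terms.** Projection onto the ball cannot increase the error, and it caps the loss at $4B^2$. We have $\mathbb P(\mathcal A^c)\le4\mathbb E\Theta^2$. Since $\ell+J\le2n$, we also have $e^{-cn\nu}\lesssim\ell/\{\nu(\ell+J)\}$. By Lemma A.5, the conditional risk is at most a constant times
$$
\frac{\tau^2\ell}{\nu(\ell+J)}+\frac{B^2(p+\ell)}{\ell+J_X+J}.
$$

Next, $\ell+J_X+J\gtrsim\nu(\ell+J)$. For $s^2\le n$ this holds because $\nu\le2$. For $s^2>n$ it holds because $J_X\ge s^2/2$ and $\nu(\ell+J)\le4s^2$. So the part of the second term with numerator $B^2\ell$ is absorbed by the first term.

Finally, Assumption 2 gives $\mathbb E(\tau^21_{\mathcal E})\le B^2+2\bar\sigma^2$. Integrating over $(X,W,\varepsilon)$ and taking the minimum with $4B^2$ proves the theorem. ∎

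*Proof of Proposition 1.* If $\mathtt{NSR}_X>1/4$, the bound $4B^2$ suffices. Otherwise $\check P$ has rank $k$ and $\|\check P^\dagger\|\le2/\{\widehat\rho\,\sigma_k(X)\}$. Since $\check P^\dagger\widehat X=\check P^\dagger\check P=P_{V_k}$,
$$
\check P^\dagger Y-\beta=\check P^\dagger(X-\widehat X)\beta-P_{V_k}^\perp\beta+\check P^\dagger\varepsilon .
$$
Bound the first term using $\|X-\widehat X\|\le2\|H_X\|$, and the second using (5). The third has second moment at most $\bar\sigma^2k\|\check P^\dagger\|^2$. ∎

### A.6 Lower bound

We write $\operatorname{MI}$ for mutual information and $\operatorname{KL}$ for Kullback–Leibler divergence. The symbol $\mathbb Q$ denotes the standard Gaussian law of the appropriate dimension.

Both parts of the lower bound reduce to the following lemma. Part (b) uses the second moment method for spiked models, as in Perry et al. (2018).

**Lemma A.6 (Information in the instruments).** *Let $Z=\mu n^{-1/2}\phi t^\top+G$. Here $\phi\sim N(0,I_n)$, $t$ is uniform on $\{\pm q^{-1/2}\}^q$, and $G$ is standard Gaussian. Suppose $\phi=\sqrt r\,x+\sqrt{1-r}\,h$, where $x,h\sim N(0,I_n)$ and $x,h,t,G$ are independent. For $r\le1-\eta/4$, the quantity $\iota(r)=\operatorname{MI}(x;Z)$ satisfies:*

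*(a) $\iota(r)\lesssim r\min(n,\mu^2)$.*

*(b) If $\gamma:=\mu^4/(nq)\le1-c$, then $\iota(r)\lesssim1+r^2\mu^4/q$.*

*Proof.* (a) Given $t$, the vector $Zt$ is sufficient and is jointly Gaussian with $x$. So
$$
\iota(r)\le\operatorname{MI}(x;Z\mid t)=-\frac n2\log\Big(1-\frac{r\mu^2}{n+\mu^2}\Big)\lesssim r\min(n,\mu^2).
$$

(b) Write $\phi=ux/\|x\|+R\vartheta$, where $R\ge0$ and $\vartheta$ is a unit vector orthogonal to $x$. Given $S=(x,u,R)$, the vector $\vartheta$ is uniform. Moreover $R^2\sim(1-r)\chi^2_{n-1}$ and $\mathbb Eu^4\lesssim1+r^2n^2$.

We have $\iota(r)\le\operatorname{MI}(S;Z)\le\mathbb E\operatorname{KL}(\mathbb P_{Z\mid S}\|\mathbb Q)$. Let primes denote conditionally independent copies given $S$. The inequality $\operatorname{KL}\le\log(1+\chi^2)$ and the sub-Gaussian bound for a sum of signs give
$$
\operatorname{KL}(\mathbb P_{Z\mid S}\|\mathbb Q)\le\log\mathbb E\big[e^{\mu^2\langle\phi,\phi'\rangle\langle t,t'\rangle/n}\mid S\big]\le\log\mathbb E\big[e^{\gamma\langle\phi,\phi'\rangle^2/(2n)}\mid S\big].\tag{11}
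$$

Choose a constant $\epsilon>0$ with $\gamma(1+\epsilon)^3\le1-c/2$. Then
$$
\langle\phi,\phi'\rangle^2\le(1+1/\epsilon)u^4+(1+\epsilon)R^4\langle\vartheta,\vartheta'\rangle^2 .
$$
The even moments of $\sqrt{n-1}\,\langle\vartheta,\vartheta'\rangle$ are at most those of a standard normal. So on the event $R^2\le(1+\epsilon)(n-1)$, the right side of (11) is at most $C(1+\gamma u^4/n)$.

The complementary event has probability at most $e^{-c'n}$, and on it (11) is at most $\|\phi\|^4/(2n)$. By Cauchy–Schwarz, it contributes at most $C$ to the expectation. Hence $\iota(r)\lesssim1+\gamma r^2n$. ∎

*Proof of Theorem 2.* In this proof, $J=J_-$ if $\lambda^2\le(1-\eta)\sqrt{nq}$, and $J=J_+$ otherwise. Since $J_-\le J_+$, it suffices to prove the bound $\mathcal R(k,J)$.

**1. Data generating process.** Let $\Phi\in\mathbb R^{n\times\ell}$, $\Psi\in\mathbb R^{n\times k}$ and $\xi\in\mathbb R^n$ be standard Gaussian. Let $T\in\mathbb R^{q\times\ell}$ have independent uniform entries in $\{\pm q^{-1/2}\}$. Take all four independent, and denote columns by $\phi_j,\psi_j,t_j$. Set
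$$
a=2s/\sqrt n,\qquad\mu=(1+\eta/2)\lambda,\qquad\rho_0=(1+\eta/2)\rho+C_1\sqrt{k/n},
$$
where $C_1$ is a large universal constant. Assumption 4 ensures $\rho_0\le1-\eta/4$.

Let $F$ have columns $f_j=\rho_0\phi_j+\sqrt{1-\rho_0^2}\,\psi_j$ for $j\le k$. For a fixed $V\in\mathbb R^{p\times k}$ with $\sigma_k(V)\ge1$, put
$$
X=aFV^\top,\qquad W=\mu n^{-1/2}\Phi T^\top .
$$

We check that $\mathbb P(\mathcal E)\ge0.99$. The singular values of $T$ lie within $C(\sqrt\ell+t)/\sqrt q$ of one with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Let $\Phi_k$ denote the first $k$ columns of $\Phi$. By this fact, (3) and Assumption 4, the following hold jointly with probability at least $0.99$:

- All singular values of $T$, $\Phi/\sqrt n$ and $F/\sqrt n$ lie in $[1-\eta/8,1+\eta/8]$.
- $\|P_{\Phi_k}\Psi\|\le C_1\sqrt k/2$.

On this event, $\sigma_k(X)\ge s$ and $\sigma_\ell(W)\ge\lambda$. Also, for every unit $b\in\mathbb R^k$,
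$$
\|P_WFb\|\ge\|P_{\Phi_k}Fb\|\ge\rho_0(1-\eta/8)\sqrt n-C_1\sqrt k/2\ge\rho(1+\eta/8)\sqrt n\ge\rho\|Fb\| .
$$
So $\mathcal E$ holds.

Put $\alpha_0^2=\rho_0^2a^2/(1+a^2)$. We claim that
$$
\iota(r)\le C_2(k+J)\qquad\text{for all }r\le\min(3\alpha_0^2,\,1-\eta/4).\tag{12}
$$
If $\rho^2<k/n$, then $r\lesssim k/n$ and Lemma A.6(a) suffices. Otherwise $r\lesssim\alpha^2$, and part (a) gives $\iota(r)\lesssim J_+$. Below the threshold, part (b) also applies, because $(1+\eta/2)^2(1-\eta)<1$. Together the two parts give $\iota(r)\lesssim1+J_-$.

**2. Reduction to testing.** We use Assouad's argument. Suppose $d$ coordinates of $\beta$ equal $\delta\zeta_j$, where $\zeta\in\{\pm1\}^d$. Suppose also that, whenever two sign vectors differ in one place, both laws of the data are within KL divergence $1/8$ of a common law.

By Pinsker's inequality, these two laws are within total variation $1/2$ of each other. Under a uniform $\zeta$, any estimator therefore gets each sign wrong with probability at least $1/4$. Since $\mathbb P(\mathcal E^c)\le0.01$,
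$$
\operatorname{Risk}(\widehat\beta)\ge0.24\,d\delta^2.\tag{13}
$$

**3. The cost of confounding.** Let $e_j$ denote the coordinate vectors in $\mathbb R^p$. Take $V=(e_1,\dots,e_k)$ and $\beta=\delta\sum_{j\le k}\zeta_je_j$, where
$$
\delta^2=\min\Big\{\frac{B^2}k,\ \frac{\eta\bar\sigma^2}{16N(1+a^2)}\Big\},\qquad N=\lceil(1+8C_2)(k+J)\rceil .
$$
Define
$$
\varepsilon=\frac{\bar\sigma}2\xi-\frac a{\sqrt{1-\rho_0^2}}\sum_{j\le k}\beta_j\psi_j .
$$
This vector is independent of $W$. Its entries are independent with variance at most $\bar\sigma^2/2$, because $N\ge k$ and $1-\rho_0^2\ge\eta/4$. So Assumptions 1 and 2 hold. The outcome is
$$
Y=\frac{\bar\sigma}2\xi+a\sum_{j\le k}\beta_j\chi_j,\qquad \chi_j=f_j-\frac{\psi_j}{\sqrt{1-\rho_0^2}}.
$$
Coordinatewise, $\chi_j$ has covariance $0$ with $f_j$ and covariance $\rho_0$ with $\phi_j$.

Fix $j$ and all the other signs. Let $x$ and $y$ be the standardized versions of $Z_Xe_j$ and $\bar\sigma\xi/2+a\beta_j\chi_j$. Let $Z=\mu n^{-1/2}\phi_jt_j^\top+H_W$. The data are a function of $(x,y,Z)$ and of independent variables, and neither the function nor the law of those variables depends on $\zeta_j$.

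The vectors $x$ and $y$ are independent. Their coordinatewise correlations with $\phi_j$ are $\alpha_0$ and $\zeta_j\theta$, where $0<\theta\le2a\delta\rho_0/\bar\sigma$. The choice of $\delta$ gives $N\theta^2\le\eta\alpha_0^2/4$. The product of the laws of $y$ and $(x,Z)$ does not depend on $\zeta_j$. Under either sign, the divergence from this product is $\operatorname{MI}(y;x,Z)$.

To bound it, represent
$$
\phi_j=\alpha_0x+\theta\sum_{i=1}^Ny_i+\sqrt{1-r}\,h,\qquad r=\alpha_0^2+N\theta^2,
$$
with independent standard Gaussian vectors $x,y_1,\dots,y_N,h$. Here $r\le(1+\eta/4)\alpha_0^2\le1-\eta/4$. Each triple $(x,y_i,Z)$ has the law of $(x,\zeta_jy,Z)$. Since $x,y_1,\dots,y_N$ are independent,
$$
N\operatorname{MI}(y;x,Z)\le\operatorname{MI}(y_1,\dots,y_N;x,Z)\le\operatorname{MI}(x,y_1,\dots,y_N;Z)=\iota(r).
$$
By (12), $\operatorname{MI}(y;x,Z)\le1/8$. So (13) gives
$$
\operatorname{Risk}(\widehat\beta)\gtrsim k\delta^2\asymp\min\Big\{B^2,\ \frac{\bar\sigma^2n}{n+s^2}\cdot\frac k{k+J}\Big\}.\tag{14}
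$$

**4. The cost of the loadings.** Now put $d=p-k$, $N=\lceil C_3(k+J_X+J)\rceil$ and $\delta^2=1/(d+N)$. Take
$$
v=e_1+\delta\sum_{j>k}\zeta_je_j,\qquad V=(v,e_2,\dots,e_k),\qquad\beta=\frac{Bv}{\|v\|^2},\qquad\varepsilon=\bar\sigma\xi .
$$
The number $\|v\|^2\in[1,2]$ does not depend on $\zeta$. Assumptions 1 and 2 hold, and $Y=aBf_1+\bar\sigma\xi$ for every $\zeta$.

Let $Z=\mu n^{-1/2}\phi_1t_1^\top+H_W$ and $D=(Z,Y,Z_Xe_1)$. After multiplication by their signs, the last $d$ columns of $Z_X$ have the form $z_i=a\delta f_1+g_i$, with independent standard Gaussian $g_i$. The remaining ingredients of the data are independent of $D$ and these columns, and do not involve $\zeta$. Extend the sequence $z_i$ to $i\le d+N$, and set
$$
K_i=\mathbb E\operatorname{KL}\big(\mathbb P_{z_i\mid D,z_1,\dots,z_{i-1}}\,\|\,\mathbb Q\big).
$$

To compare the two values of $\zeta_j$, use the common law in which column $j$ is replaced by independent standard noise. By exchangeability, both divergences are at most $K_d$. Exchangeability and convexity of the divergence also show that $K_i$ is nondecreasing. By the chain rule,
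$$
NK_d\le\sum_{i=1}^{d+N}K_i\le\mathbb E\operatorname{KL}\big(\mathbb P_{(Y/\bar\sigma,\ Z_Xe_1,\ z_1,\dots,z_{d+N})\mid Z}\,\|\,\mathbb Q\big).
$$

An orthogonal transformation turns these columns into one column $\sqrt u\,f_1+g$ and independent standard noise, where $u=a^2(B^2/\bar\sigma^2+2)\le3a^2$. The right side therefore equals
$$
\frac n2\{u-\log(1+u)\}+\iota\Big(\frac{\rho_0^2u}{1+u}\Big).
$$
By (12) and the inequality $u-\log(1+u)\le u^2/(1+u)$, this is at most $C(J_X+k+J)$. Hence $K_d\le1/8$ for $C_3$ large enough.

Each of the last $d$ coordinates of $\beta$ has magnitude at least $B\delta/2$. Since $d\ge p/2$, (13) gives
$$
\operatorname{Risk}(\widehat\beta)\gtrsim\frac{B^2d}{d+N}\asymp B^2\min\Big\{1,\ \frac p{J_X+J}\Big\}.\tag{15}
$$

Since $B\le\bar\sigma$, the larger of (14) and (15) is at least a constant times $\mathcal R(k,J)$. ∎
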